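# Global Optimality of Concentration Algorithms at Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) estimator is NP-hard to compute, so software reports an attractor of the concentration algorithm instead. This paper shows that at every log-concave distribution, symmetric or not, each fixed point of the population concentration step is a global solution of the MCD problem. The reason is a hidden geodesic convexity, shared by the minimum volume ellipsoid and biweight S problems.

For iid log-concave data, with coverage at least one half and bounded away from one, a sample size and a number of steps polynomial in $p$ and $1/\epsilon$ bring every start within a factor $1+\epsilon$ of the minimum determinant with high probability. If $p$ is fixed and the density also meets a mild continuity and nonflatness condition, then the MCD functional is unique, and $O(\log n)$ steps from any start give a $\sqrt n$ consistent estimator that is asymptotically equivalent to the exact MCD estimator.

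KEY WORDS: FAST-MCD, geodesic convexity, minimum covariance determinant estimator, multivariate location and dispersion, S estimator.

## 1. INTRODUCTION

A distribution $P$ on $\mathbb R^p$ is *log-concave* if it has a density $\varphi=e^{-V}$ where $V$ is convex and may take the value $+\infty$. Examples are the multivariate normal and skew normal distributions, uniform distributions on convex bodies, and distributions with independent logistic, Laplace or exponential components. The class is closed under nonsingular affine maps, convolution and truncation to convex sets. By *Prékopa's theorem* (Prékopa 1973), integrating some variables out of a log-concave function leaves a log-concave function.

Let $\theta=(T,C)$, where $T$ is a $p\times1$ *location* vector and $C$ is a symmetric positive definite *dispersion* matrix. Write $\|\theta\|=\|T\|+\|C\|$, using the operator norm for matrices. The *squared Mahalanobis distance* is

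$$D^2(x;\theta)=(x-T)^TC^{-1}(x-T).$$

A *weight* is a measurable function $w:\mathbb R^p\to[0,1]$. Its *mass* is $\int w\varphi$, and its *moments* are the mean and covariance matrix of the density proportional to $w\varphi$. Fix a *coverage* $\alpha\in[1/2,1)$. An *MCD functional* is the pair of moments of a weight whose covariance determinant is smallest among weights of mass $\alpha$.

Given cases $x_1,\dots,x_n$ and an integer $c_n\approx\alpha n$, the *MCD estimator* $\hat\theta=(\hat T,\hat C)$ of Rousseeuw (1984) is the sample mean and covariance matrix of the $c_n$ cases with the smallest covariance determinant. The divisor $c_n$ is used, with no rescaling or reweighting. Computing $\hat\theta$ is NP-hard when $p$ varies (Bernholt and Fischer 2004).

Practical algorithms use *concentration*. The sample step $\Gamma_n(\theta)$ is the mean and covariance matrix of the $c_n$ cases with the smallest $D^2(x_i;\theta)$, with ties broken in any way. From a *start* $\theta_0$, set $\theta_k=(T_k,C_k)=\Gamma_n(\theta_{k-1})$. The last iterate is the *attractor*. The population step $\Gamma(\theta)$ gives the moments of $P$ on the ellipsoid $E_\theta=\{x:D^2(x;\theta)\le r\}$, where $r$ is chosen so that $P(E_\theta)=\alpha$.

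Suppose $\theta$ is the pair of moments of a weight of mass $\alpha$, and let $(T^+,C^+)=\Gamma(\theta)$. The average of $D^2(x;\theta)$ over $E_\theta$ is at most its average under the weight, which is $p$. If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $C^{-1}C^+$, this says that $\sum\lambda_i+D^2(T^+;\theta)\le p$. Hence

$$\log\det C-\log\det C^+\ \ge\ \sum_{i=1}^p(\lambda_i-1-\log\lambda_i)+D^2(T^+;\theta). \tag{1}$$

The same inequality holds for $\Gamma_n$ when $\theta$ is computed from $c_n$ cases. This is the descent property of Rousseeuw and Van Driessen (1999). It shows that an MCD solution is a fixed point, but not that a fixed point is an MCD solution.

The main concentration algorithms differ in their starts. FAST-MCD (Rousseeuw and Van Driessen 1999) uses random elemental sets, and DetMCD (Hubert, Rousseeuw and Verdonck 2012) uses six deterministic starts. The DGK estimator (Devlin, Gnanadesikan and Kettenring 1981) starts from the classical estimator. The median ball (MB) estimator starts from the half set nearest to the coordinatewise median.

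Hawkins and Olive (2002) showed that a fixed number of elemental starts followed by a fixed number of steps gives an inconsistent estimator. Olive and Hawkins (2008) stressed that theory for $\hat\theta$ is not theory for the estimator actually computed, and noted that the consistency of FAST-MCD had been neither proved nor disproved. They avoided the question by choosing between the DGK and MB attractors, under an elliptically contoured (EC) model.

Outside the EC model, even the theory for $\hat\theta$ is conditional. Butler, Davies and Jhun (1993) proved that the MCD functional is unique at unimodal EC distributions. Cator and Lopuhaä (2010, 2012) obtained asymptotic normality at general distributions, assuming that the functional is unique and that a certain derivative is nonsingular. For S functionals and the minimum volume ellipsoid (MVE), Tatsuoka and Tyler (2000) extended uniqueness to some symmetric nonelliptical families. They also showed that symmetry and unimodality are not enough for the MVE.

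This paper needs no symmetry. Section 2 proves a convexity theorem for log-concave distributions, and Section 3 deduces that all fixed points of $\Gamma$ are MCD functionals. Section 4 gives a polynomial finite sample bound that is uniform over starts and over log-concave distributions. Section 5 fixes $p$, adds a continuity and nonflatness condition, and proves uniqueness, asymptotic normality and the asymptotic equivalence of the algorithms with $\hat\theta$.

## 2. A CONVEXITY THEOREM

A *kernel* is a bounded, nonincreasing, log-concave function $h$ on $[0,\infty)$ that is positive near $0$ and tends to $0$. Define

$$\Phi(T,C)=\int h\big(D^2(x;T,C)/2\big)\,\varphi(x)\,dx\quad\text{and}\quad\Psi(C)=\sup_T\Phi(T,C).$$

An indicator kernel corresponds to the MVE, the kernel $(1-2u)_+$ to the MCD, and $(1-2u)_+^3$ to the biweight S estimator. A *geodesic* is a curve $C_t=Le^{tA}L^T$ with $L$ nonsingular and $A$ symmetric. Any two dispersion matrices are joined by a geodesic, and $\log\det C_t$ is affine in $t$. Theorem 2 will show that $\log\Psi(C_t)$ is concave.

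Geodesic convexity is well known for monotone M estimators of dispersion (Wiesel 2012), but these have low breakdown. The closest earlier results come from convex geometry. If $\varphi$ is centrally symmetric, the supremum over $T$ is attained at the center. Theorem 2 is then the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey (2004) for $h(u)=e^{-u}$, and follows from Cordero-Erausquin and Rotem (2023) for general $h$. The indicator kernel arises in the maximal intersection problem of Artstein-Avidan and Katzin (2018). Without symmetry, the (B) inequality about a fixed center can fail (Nayar and Tkocz 2013).

The proof below follows the $L^2$ method of Cordero-Erausquin, Fradelizi and Maurey, in which a Poincaré inequality is applied to the gradient of the solution of an elliptic equation. Cordero-Erausquin and Rotem obtained the required Poincaré inequality for odd functions and even $\varphi$. Here it is obtained without symmetry by passing to the tail integral of the kernel. For $h(u)=e^{-u}$, an inequality with the mean gradient term of (2) appears in Livshyts (2024).

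Call the pair $(h,\varphi)$ *regular* if two conditions hold. First, $h=e^{-\omega}$ with $\omega$ smooth, $\omega'>0$ and $\omega''\ge0$. Second, $\varphi$ vanishes outside a closed ellipsoid $\Omega$, on which $V$ is smooth with positive definite Hessian. The integral of $\varphi$ need not be one. For $j=0,1,2$ write

$$[g]_j=\int g(x)\,(-1)^jh^{(j)}(\|x\|^2/2)\,\varphi(x)\,dx.$$

For $j=0,1$ these are integrals against positive measures. For scalar or vector $g$, let $\mathrm{Var}_j(g)=\min_c\,[\|g-c\|^2]_j$, and set

$$s=\max_{\|a\|=1}\mathrm{Var}_1(a^Tx)/[1]_0 .$$

**Lemma 1.** If $(h,\varphi)$ is regular, then $s\le1$, and every smooth $f$ satisfies

$$[f^2]_2-\frac{[f]_1^2}{[1]_0}\ \le\ \frac{\|[\nabla f]_1\|^2}{[1]_1}+\frac{3+s}{7+s}\,\mathrm{Var}_1(\nabla f). \tag{2}$$

In particular, the last coefficient is at most $1/2$.

**Proof.** Evaluate $\omega$ and its derivatives at $\|x\|^2/2$, and let $U=V+\omega$. Since $-h'=\omega'h$, the function $F=\omega'f-[f]_1/[1]_0$ has $[F]_0=0$. Hence the Neumann problem

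$$\Delta u-\nabla U^T\nabla u=-F\ \text{ in }\Omega,\qquad \partial_nu=0\ \text{ on }\partial\Omega$$

has a smooth solution. Put $X=\nabla u$. Integration by parts gives $[F^2]_0=[\nabla F^TX]_0$. The weighted Reilly formula (Kolesnikov and Milman 2017, Theorem 1.1), whose boundary term is nonnegative on a convex domain, gives

$$[F^2]_0\ge\big[\|\nabla X\|_F^2+X^T(\nabla^2U)X\big]_0,$$

where $\|\cdot\|_F$ is the Frobenius norm. Subtracting this from twice the preceding identity,

$$[F^2]_0\le\big[2\nabla F^TX-X^T(\nabla^2U)X-\|\nabla X\|_F^2\big]_0 .$$

Now $\nabla F=\omega'\nabla f+\omega''fx$ and $\nabla^2U\succeq\omega'I+\omega''xx^T$. The terms containing $\omega''$ contribute $\omega''\{2f\,x^TX-(x^TX)^2\}\le\omega''f^2$. Also $[F^2]_0=[\omega'^2f^2]_0-[f]_1^2/[1]_0$ and $h''=(\omega'^2-\omega'')h$. Therefore

$$[f^2]_2-\frac{[f]_1^2}{[1]_0}\le\big[2\nabla f^TX-\|X\|^2\big]_1-\big[\|\nabla X\|_F^2\big]_0 . \tag{3}$$

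Suppose that $\lambda\ge0$ satisfies

$$\lambda\,\mathrm{Var}_1(g)\le[\|\nabla g\|^2]_0\quad\text{for all smooth }g. \tag{4}$$

Apply (4) to each coordinate of $X$ in (3). Split $X$ and $\nabla f$ into their means and centered parts with respect to $[\cdot]_1$, and complete the two squares. The result is

$$[f^2]_2-\frac{[f]_1^2}{[1]_0}\le\frac{\|[\nabla f]_1\|^2}{[1]_1}+\frac{\mathrm{Var}_1(\nabla f)}{1+\lambda}. \tag{5}$$

Let $H(u)=\int_u^\infty h$. It is log-concave by Prékopa's theorem, so $(H,\varphi)$ is regular. The brackets $[\cdot]_1$ and $[\cdot]_2$ for $H$ are the brackets $[\cdot]_0$ and $[\cdot]_1$ for $h$. Apply (5) to $H$, with $\lambda=0$ and $f=g-[g]_0/[1]_0$. This proves (4) with $\lambda=1$ for every regular pair. Taking $g$ linear gives $s\le1$.

Now (5) may be applied to $H$ with $\lambda=1$. Scale $\varphi$ so that $[1]_0=1$, and write $g=a^Tx+R$ with $a=[\nabla g]_0$. Then the quadratic form

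$$Q(g)=\|a\|^2+\tfrac12[\|\nabla R\|^2]_0-\mathrm{Var}_1(g)$$

is nonnegative. Let

$$d=[\|\nabla g\|^2]_0-\mathrm{Var}_1(g)=Q(g)+\tfrac12[\|\nabla R\|^2]_0 .$$

Then $[\|\nabla R\|^2]_0\le2d$. Since $Q(R)\le\frac12[\|\nabla R\|^2]_0$, also

$$(1-s)\|a\|^2\le Q(a^Tx)\le2Q(g)+2Q(R)\le2d .$$

Thus $(1-s)[\|\nabla g\|^2]_0\le4d$, which is (4) with $\lambda=4/(3+s)$. Now (5) gives (2). □

**Theorem 2.** Let $\varphi$ be log-concave with finite positive integral, and let $h$ be a kernel. Then $\log\Psi(C_t)$ is concave in $t$ along every geodesic.

**Proof.** First suppose that $(h,\varphi)$ is regular. For fixed $C$, the function $V(x)+\omega(D^2(x;T,C)/2)$ is strongly convex in $(x,T)$ on $\Omega\times\mathbb R^p$. By Prékopa's theorem, $\log\Phi(T,C)+\delta\|T\|^2$ is concave in $T$ for some $\delta>0$. So $\Phi(\cdot,C_t)$ has a unique maximizer $T(t)$, which is smooth in $t$ by the implicit function theorem.

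After a shift of $t$ and an affine change of variables, it is enough to bound the second derivative at $t=0$ when $C_t=e^{tA}$ and $T(0)=0$. The first order condition for $T(0)$ is $[x]_1=0$. Let $b=T'(0)$. Because the gradient in $T$ vanishes at $t=0$, the required second derivative equals that of $\log\Phi(tb,e^{tA})$.

Put $q_t=\frac12(x-tb)^Te^{-tA}(x-tb)$ and $f=\frac12x^TAx+b^Tx$. At $t=0$,

$$\dot q=-f\quad\text{and}\quad\ddot q=\tfrac12\|Ax\|^2+2b^TAx+\|b\|^2 .$$

Using $[x]_1=0$,

$$[1]_0\,\frac{d^2}{dt^2}\log\Psi(C_t)\Big|_{t=0}=[f^2]_2-\frac{[f]_1^2}{[1]_0}-\|b\|^2[1]_1-\tfrac12[\|Ax\|^2]_1 .$$

Since $\nabla f=Ax+b$, we have $[\nabla f]_1=b[1]_1$ and $\mathrm{Var}_1(\nabla f)=[\|Ax\|^2]_1$. The right side is therefore nonpositive by Lemma 1.

For general $\varphi$, convolve with the $N_p(0,I/j)$ density and multiply by $e^{-\|x\|^2/j}1\{\|x\|\le j\}$. These functions meet the second regularity condition and converge to $\varphi$ in $L^1$. Since $h$ is bounded, $\Phi$ converges uniformly in $T$.

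For general $h$, the convex nondecreasing function $-\log h$ is a pointwise limit of smooth convex functions with positive derivative, except possibly at the end point of the support of $h$. The kernels are monotone, $h$ tends to $0$, and $\varphi$ is bounded and integrable. So $\Phi$ again converges uniformly in $T$. Concavity is preserved under both limits. □

## 3. POPULATION ATTRACTORS

Assumption (E1): The cases $x_1,\dots,x_n$ are iid from a log-concave distribution $P$ with density $\varphi$.

Part a) of the next theorem compares a ball that is centered at its own mean with every weight of at least the same mass. It will be used again for approximate fixed points.

**Theorem 3.** a) Let $\varphi$ be log-concave and integrable. Let $B$ be a ball centered at $0$ with $\int_B\varphi>0$ and $\int_Bx\varphi=0$, and let $S$ be the covariance matrix of the weight $1_B$. If a weight $w$ has mass at least $\int_B\varphi$ and covariance matrix $S'$, then

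$$\mathrm{tr}(S\log S')\ \ge\ \mathrm{tr}(S)\,\log\frac{\mathrm{tr}(S)}p. \tag{6}$$

b) If $P$ is log-concave, then the fixed points of $\Gamma$ are exactly the MCD functionals.

**Proof.** a) Let $m=\int_B\varphi$, and let $r$ be the squared radius of $B$. Multiply $w$ by a constant so that its mass is $m$, and let $T'$ be its mean. Use the kernel $(1-2u)_+$, so that $\Phi=\int(1-D^2)_+\varphi$. Set

$$A=\log\{pS'/\mathrm{tr}(S)\}\quad\text{and}\quad C_t=re^{tA}.$$

The function $\Phi(\cdot,C_0)$ is log-concave, and at $T=0$ it is positive with zero gradient. Hence

$$\Psi(C_0)=\Phi(0,C_0)=m\{1-\mathrm{tr}(S)/r\}.$$

On the other hand,

$$\Psi(C_1)\ge\int\{1-D^2(x;T',C_1)\}\,w\varphi=m\{1-\mathrm{tr}(C_1^{-1}S')\}=\Psi(C_0).$$

By Theorem 2, $\log\Psi(C_t)$ lies below a line that touches it at $t=0$. The last inequality shows that this line has nonnegative slope. The differentiable function $\log\Phi(0,C_t)$ also lies below the line and touches it at $0$. Its derivative there,

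$$\frac{m\,\mathrm{tr}(AS)}{r\,\Phi(0,C_0)},$$

is therefore nonnegative. The inequality $\mathrm{tr}(AS)\ge0$ is (6).

b) By affine equivariance, take the fixed point to be $(0,I)$. Then a) applies with $S=I$ and gives $\log\det S'\ge0$ for every weight of mass $\alpha$. The converse follows from (1). □

The same argument applies to S estimators (Davies 1987). An *S functional* minimizes $\det C$ subject to $\Phi(T,C)\ge\kappa$, where $\kappa>0$ is a constant. It is usually computed by iterative reweighting with weights proportional to $-h'(D^2/2)$.

**Corollary 4.** Let $P$ be log-concave, and let the kernel $h$ have a bounded continuous derivative, as the biweight kernel does. Suppose that $\Phi(T,C)=\kappa$, and that the weights $-h'(D^2(x;T,C)/2)$ have positive integral, mean $T$ and covariance matrix proportional to $C$. Then $(T,C)$ is an S functional.

**Proof.** Take $(T,C)=(0,I)$. As above, $\Psi(I)=\Phi(0,I)=\kappa$. The derivative of $\log\Phi(0,e^{tA})$ at $0$ is $c\,\mathrm{tr}(A)$, with $c>0$ free of $A$. The supporting line argument gives $\Psi(e^A)\le\kappa e^{c\,\mathrm{tr}(A)}$. So no matrix with determinant less than one satisfies the constraint. □

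For the MVE, Theorem 2 shows that the matrices $C$ for which some ellipsoid $\{D^2(x;T,C)\le1\}$ has probability at least $\alpha$ form a geodesically convex set. The objective $\log\det C$ is affine along geodesics.

**Example 1.** Some assumption on $P$ is needed in Theorem 3. Let $p=1$ and $\alpha=1/2$, and let $P$ be the equal mixture of the uniform distributions on $[0,1]$ and $[10,12]$. The moments of each component form a fixed point, but the variances are $1/12$ and $1/3$.

## 4. A FINITE SAMPLE BOUND

In this section $1/2\le\alpha\le\alpha_0<1$. The letter $M$ denotes constants that depend only on $\alpha_0$ and may change from line to line.

By affine equivariance, assume that $P$ has mean $0$ and covariance matrix $I$. For each unit vector $u$, the density of $u^Tx$ is then at most $1$, and $P(|u^Tx|>t)\le2e^{1-t}$. See Lovász and Vempala (2007, Section 5). Consequently the moments of a weight of mass at least $1/2$ satisfy $\|T\|\le\sqrt2$ and $I/48\preceq C\preceq2I$. So they lie at a fixed positive distance from the boundary of the compact set

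$$\mathcal K=\{(T,C):\|T\|\le2,\ I/50\preceq C\preceq3I\}.$$

Let $d_\alpha$ be the infimum of the covariance determinants of weights of mass $\alpha$. The next lemma shows that an approximate fixed point is approximately optimal. Its proof restores the exact centering required by Theorem 3 with an exponential tilt, which preserves log-concavity.

**Lemma 5.** Let $P$ be log-concave and standardized as above. If $\theta=(T,C)\in\mathcal K$, then

$$\log\det C-\log d_\alpha\le Mp\,\|\Gamma(\theta)-\theta\|.$$

**Proof.** Let $\eta=\|\Gamma(\theta)-\theta\|$. The left side is at most $p\log144$, and Theorem 3 covers $\eta=0$. So assume that $\eta$ is positive and smaller than a suitable constant.

Consider the convex function

$$G(v)=\alpha^{-1}\int_{E_\theta}e^{v^T(x-T)}\varphi(x)\,dx .$$

Since $e^z\ge1+z+z^2/2+z^3/6$ for all real $z$,

$$G(v)\ge1-\eta\|v\|+\|v\|^2/96-M\|v\|^3 .$$

This exceeds $G(0)=1$ when $\|v\|=200\eta$, so $G$ has a stationary point $v$ with $\|v\|\le200\eta$. The function $\varphi_v=e^{v^T(x-T)}\varphi$ is log-concave and integrable, and its mean on $E_\theta$ is exactly $T$.

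The exponential tail bound and the Cauchy–Schwarz inequality give $\int|u^Tx|^j|\varphi_v-\varphi|\le M\eta$ for unit $u$ and $j=0,1,2$. So replacing $\varphi$ by $\varphi_v$ changes the mass and moments of any weight of mass at least $1/2$ by at most $M\eta$.

Let $w^*$ be a weight with $\varphi$-mass $\alpha$ and covariance matrix $C^*$. Put $w=w^*+M_1\eta(1-w^*)$. Since $\alpha\le\alpha_0$, the constant $M_1$ can be chosen so that $\int w\varphi_v\ge\int_{E_\theta}\varphi_v$. Apply (6) to $\varphi_v$ in the coordinates $C^{-1/2}(x-T)$. The two covariance matrices satisfy

$$\|S-I\|\le M\eta,\qquad\|S'-C^{-1/2}C^*C^{-1/2}\|\le M\eta,\qquad\|\log S'\|\le M .$$

Therefore

$$\log\det C^*-\log\det C\ \ge\ \mathrm{tr}(S\log S')-Mp\eta\ \ge\ -Mp\eta .$$

Take the infimum over $w^*$. □

**Lemma 6.** Assume (E1), with $P$ standardized as above. Let $n\ge3$, $c_n>p$ and $|c_n/n-\alpha|\le n^{-1/2}$, and put $\epsilon_n=p(\log n)^3/\sqrt n$. If $\epsilon_n\le1$, then with probability at least $1-2/n$,

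$$\sup_\theta\|\Gamma_n(\theta)-\Gamma(\theta)\|\le M\epsilon_n$$

for all ways of breaking ties.

**Proof.** Let $P_n$ be the empirical distribution. Consider open and closed ellipsoids, half spaces, and intersections of an ellipsoid with a half space. This class has VC dimension at most $Mp^2$. By the VC bound (Vershynin 2018, Theorem 8.3.23) and the bounded differences inequality, with probability at least $1-1/n$,

$$|P_n-P|\le\xi=M(p+\sqrt{\log n})/\sqrt n\quad\text{on the whole class.}$$

The set $W$ of selected cases lies between an open ellipsoid and its closure $E_n$. This ellipsoid has the same center and shape as $E_\theta$, so the symmetric difference of $E_n$ and $E_\theta$ has probability at most $2\xi$. Thus $|P_n(W\cap G)-P(E_\theta\cap G)|\le3\xi$ for every half space $G$.

Let $\tau=2\log n$, and integrate this bound over the half spaces $\{\pm u^Tx>t\}$ with $0<t<\tau$. For unit $u$ and $j=1,2$,

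$$\Big|\int_W(u^Tx)^jdP_n-\int_{E_\theta}(u^Tx)^jdP\Big|\le6\xi\tau^2+\int\{(u^Tx)^2-\tau^2\}_+\,d(P_n+P).$$

The integral with respect to $P$ is at most $M/n$. Writing $(z-\tau^2)_+=z-\min(z,\tau^2)$, the integral with respect to $P_n$ is at most

$$\Big\|\int xx^TdP_n-I\Big\|_F+2\xi\tau^2+M/n .$$

By symmetrization and Khintchine's inequality, each entry of $\int xx^TdP_n-I$ has $L^q$ norm at most $Mq^{5/2}/\sqrt n$ for $q\ge2$. So the Frobenius norm has $L^q$ norm at most $Mpq^{5/2}/\sqrt n$. Markov's inequality with $q=2\log n$ bounds it by $M\epsilon_n$ with probability at least $1-1/n$. The bounds for the first and second moments give the result. □

**Theorem 7.** Assume (E1) and $1/2\le c_n/n\le\alpha_0<1$. There is a constant $M$, depending only on $\alpha_0$, with the following property. If $n\ge3$ and $n\ge Mp^2(\log n)^6$, then with probability at least $1-2/n$,

$$0\le\log\frac{\det C_k}{\det\hat C}\le Mp^2\left(\frac1k+\frac{(\log n)^3}{\sqrt n}\right) \tag{7}$$

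simultaneously for all starts and all $k\ge1$.

**Proof.** Take $\alpha=c_n/n$ and work on the event of Lemma 6. The sample size condition makes $\epsilon_n$ small, so all values of $\Gamma_n$ lie in $\mathcal K$.

Almost surely $\hat C$ is nonsingular, and then $\hat\theta=\Gamma_n(\hat\theta)$ by (1). Thus $\hat\theta$ is within $M\epsilon_n$ of $\Gamma(\hat\theta)$, and $\log\det\hat C\ge\log d_\alpha-Mp\epsilon_n$.

Let $\delta_k$ be the logarithm in (7), and let $\eta_k=\|\theta_{k+1}-\theta_k\|$. Lemmas 5 and 6 give $\delta_k\le M_1p(\eta_k+\epsilon_n)$. On $\mathcal K$, inequality (1) gives $\delta_k-\delta_{k+1}\ge\eta_k^2/M$.

Put $y_k=\delta_k-M_1p\epsilon_n$. This sequence is nonincreasing. If $y_{k+1}>0$, then $y_k-y_{k+1}\ge y_k^2/(Mp^2)$, and hence

$$\frac1{y_{k+1}}\ge\frac1{y_k}+\frac1{Mp^2}.$$

Since $y_1\le Mp$, it follows that $y_k\le Mp^2/k$. □

For $0<\epsilon<1$, a single arbitrary start therefore gives $\det C_k\le(1+\epsilon)\det\hat C$ once $k\ge Mp^2/\epsilon$ and $n/(\log n)^6\ge Mp^4/\epsilon^2$. Each step takes $O(np^2)$ arithmetic operations. If the algorithm is iterated to convergence, the term $1/k$ in (7) can be dropped.

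## 5. UNIQUENESS AND $\sqrt n$ CONSISTENCY

Now fix $p$, $P$ and $\alpha$. Log-concavity alone does not make the MCD functional unique. If $P$ is uniform on a ball, every ellipsoid of the right volume inside the ball gives a fixed point. Part ii) of the next assumption excludes such flatness.

Assumption (E2): For each MCD functional $\theta$, i) $\varphi$ is continuous at almost every point of the boundary of $E_\theta$, with respect to surface measure, and ii) there is no direction such that $\varphi$ is constant on almost every open chord of $E_\theta$ parallel to it.

**Example 2.** Condition i) holds if $\varphi$ is continuous, or if $p\ge2$ and the support is a polyhedron. Condition ii) holds if $V$ is strictly convex on the interior of the support. So (E2) holds for skew normal distributions, and for nonsingular affine images of independent logistic, Gumbel or gamma variables with gamma shapes greater than one. For $p\ge2$ it also holds for normal distributions truncated to a polyhedron.

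**Lemma 8.** Suppose that $P$ is log-concave and (E2) holds. Then $\Gamma$ has exactly one fixed point $\theta_*$, and the iterates of $\Gamma$ converge to $\theta_*$ uniformly in the start. Moreover, $\Gamma$ is differentiable at $\theta_*$, and for a suitable inner product its derivative $J$ is self-adjoint with eigenvalues in $[0,1)$.

**Proof.** Consider any fixed point. It is an MCD functional by Theorem 3, so (E2) applies. Choose coordinates in which its ellipsoid is the unit ball $B$ and the fixed point is $(0,\sigma^2I)$. The interior of the support is convex and has points on both sides of $\partial B$, so $\int_{\partial B}\varphi>0$.

*The derivative.* Write $\theta=(T,\sigma^2(I+A))$, $e=(T,A)$ and $f_e=T^Tx+\frac12x^TAx$. Then $E_\theta=\{\sigma^2D^2/2\le1/2-c\}$, where $c\to0$ as $e\to0$. Its radius in a unit direction $x$ is $1+f_e(x)-c+o(\|e\|+|c|)$. By (E2) i) and bounded convergence, each polynomial $g$ satisfies

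$$\int_{E_\theta}g\varphi-\int_Bg\varphi=\int_{\partial B}g\,(f_e-c)\varphi+o(\|e\|+|c|).$$

Taking $g=1$ gives $c=\bar f_e+o(\|e\|)$, where a bar denotes the $\varphi$-weighted mean on $\partial B$. Hence $\Gamma$ is differentiable at the fixed point. Use the inner product

$$\langle e,\tilde e\rangle=\alpha\{T^T\tilde T+\tfrac12\sigma^2\mathrm{tr}(A\tilde A)\}.$$

Taking $g=f_{\tilde e}$ shows that

$$\langle Je,\tilde e\rangle=\int_{\partial B}(f_e-\bar f_e)(f_{\tilde e}-\bar f_{\tilde e})\,\varphi . \tag{8}$$

So $J$ is self-adjoint and nonnegative.

*A bound for $J$.* Let $h_j(u)=E(1/2-u+Z/j)_+$ with $Z$ standard normal. These kernels meet the first regularity condition, and $h_j''$ is a normal density that concentrates at $1/2$. Let $f$ be a polynomial plus a smooth function of compact support. Apply Lemma 1 to $h_j$ and the approximations of $\varphi$ from Theorem 2. Pass to the limit first in $\varphi$, and then in $j$ using (E2) i). With $\rho=(1-\|x\|^2)_+/2$, the result is

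$$\int_{\partial B}f^2\varphi-\frac{(\int_Bf\varphi)^2}{\int\rho\varphi}\le\frac{\|\int_B\nabla f\,\varphi\|^2}\alpha+\frac{3+s}{7+s}\min_a\int_B\|\nabla f-a\|^2\varphi, \tag{9}$$

where $s=\alpha\sigma^2/\int\rho\varphi\le1$. Taking $f$ to be $f_e$ minus its mean on $B$ gives

$$\langle Je,e\rangle\le\alpha\|T\|^2+\frac{3+s}{7+s}\,\alpha\sigma^2\,\mathrm{tr}(A^2). \tag{10}$$

*Strictness when $A\ne0$.* It is enough to show that $s<1$. Let $z$ be the mean of the density proportional to $\rho\varphi$, and let

$$N(t)=\int\rho(y)\,\varphi((1-t)y+tz)\,dy .$$

Changing variables and using $\int_Bx\varphi=0$ gives $N'(0)=p(1-s)\int\rho\varphi$. Where $\varphi(y)>0$, convexity of $V$ gives

$$\varphi((1-t)y+tz)\ge\varphi(y)\{1+t(V(y)-V(z))\}\quad\text{for }0<t<1.$$

Thus $N'(0)\ge\int\{V-V(z)\}\rho\varphi\ge0$, the last step by Jensen's inequality.

Suppose $s=1$. Then equality holds in Jensen's inequality, so $V$ is affine on the interior of the part of the support that lies in $B$. In particular, $\varphi$ is bounded away from zero there.

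If the support omitted an open subset of $B$, then an open set of rays from $z$ would leave the support inside $B$. On these rays, the points $y$ outside the support that are mapped into it would add at least a positive multiple of $t$ to the lower bound for $N(t)$. This contradicts $N'(0)=0$.

So $V$ is affine on the whole interior of $B$, and $\int_Bx\varphi=0$ forces it to be constant. This contradicts (E2) ii). Hence $s<1$, and (10) gives $\langle Je,e\rangle<\langle e,e\rangle$ when $A\neq0$.

*Strictness when $A=0$ and $T\neq0$.* By (9), the quadratic form

$$f\mapsto\int_B\|\nabla f\|^2\varphi+\frac{(\int_Bf\varphi)^2}{\int\rho\varphi}-\int_{\partial B}f^2\varphi$$

is nonnegative. If $\langle Je,e\rangle=\langle e,e\rangle$, the form vanishes at $f=T^Tx$. The associated bilinear form then vanishes at $(f,\zeta)$ for every smooth $\zeta$ supported inside $B$. That is, $\int(T^T\nabla\zeta)\varphi=0$. So $\varphi$ is constant on almost every open chord parallel to $T$, contrary to (E2) ii). All eigenvalues of $J$ are therefore less than one.

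*Global convergence.* The map $\Gamma$ is continuous because $P$ has a density, and its range lies in a compact set. By (1), successive differences along an orbit tend to zero, so every limit point of an orbit is a fixed point. By the bound on $J$, each fixed point is the center of a ball on which $\Gamma$ contracts the distance to that point. Hence every orbit converges.

The basins of attraction of the fixed points are open and disjoint, and they cover the connected parameter space. So there is only one fixed point. The preimages of a small ball about it under the iterates of $\Gamma$ form an increasing open cover of the parameter space. Compactness now gives uniform convergence. □

**Theorem 9.** Assume (E1) and (E2), with $p$ fixed, $1/2\le\alpha<1$ and $c_n/n=\alpha+o(n^{-1/2})$. Then the MCD functional $\theta_*$ is unique, and $\sqrt n(\hat\theta-\theta_*)$ is asymptotically normal with mean zero. There is a constant $a$, depending on $P$ and $\alpha$, such that

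$$\sup_{\theta_0}\ \sup_{k\ge a\log n}\|\theta_k-\hat\theta\|=o_P(n^{-1/2}). \tag{11}$$

In particular, every attractor that is iterated to convergence is asymptotically equivalent to $\hat\theta$, however its start was chosen.

**Proof.** Uniqueness follows from Theorem 3 and Lemma 8. Use the coordinates and norm from the proof of Lemma 8, and let $e_k=\theta_k-\theta_*$. All bounds below are uniform in the start and in the handling of ties.

There are a ball about $\theta_*$ and a number $\lambda<1$ such that $\|J\|\le\lambda$ and $\|\Gamma(\theta)-\theta_*\|\le\lambda\|\theta-\theta_*\|$ on the ball. By Lemma 6, $\sup\|\Gamma_n-\Gamma\|=o_P(1)$. Also $\Gamma$ is uniformly continuous on a compact neighborhood of its range. So Lemma 8 shows that, with probability tending to one, every sample orbit enters the ball within a fixed number of steps and stays there.

Choose $k_n=O(\log n)$ with $\lambda^{k_n}\le1/n$. Then there is a sequence $\delta_n\to0$ such that $\sup_{k\ge k_n}\|e_k\|\le\delta_n$ with probability tending to one.

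Next expand $\Gamma_n$ on the set $\|\theta-\theta_*\|\le\delta_n$. Let $m(x)=(x,xx^T)$, and let $E_n$ be the sample ellipsoid from the proof of Lemma 6. Almost surely no ellipsoid has more than $p(p+3)/2$ cases on its boundary, so ties contribute $O_P(1/n)$. Hence

$$P(E_n)-\alpha=-(P_n-P)(E_n)+o_P(n^{-1/2}).$$

The ellipsoids $E_n$ and $E_\theta$ have the same center and shape, and both tend to $B$ uniformly in $\theta$. By (E2) i),

$$\int_{E_n}m\,dP-\int_{E_\theta}m\,dP=\{\bar m+o_P(1)\}\{P(E_n)-\alpha\}.$$

As $E$ ranges over the ellipsoids contained in a fixed ball, the coordinates of $(m-\bar m)1_E$ form bounded VC subgraph classes. Their empirical processes are asymptotically equicontinuous (van der Vaart and Wellner 1996, Sections 2.5 and 2.6). Since the location part of $\theta_*$ is zero, passing from second moments to covariances adds only $o_P(n^{-1/2})$. Therefore, uniformly on $\|\theta-\theta_*\|\le\delta_n$,

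$$\Gamma_n(\theta)=\Gamma(\theta)+Z_n+o_P(n^{-1/2}),\qquad Z_n=\frac1\alpha\int_B(m-\bar m)\,d(P_n-P).$$

For $k\ge k_n$ this gives $\|e_{k+1}\|\le\lambda\|e_k\|+O_P(n^{-1/2})$. Hence $\sup_{k\ge2k_n}\|e_k\|=O_P(n^{-1/2})$. Differentiability of $\Gamma$ then gives

$$e_{k+1}=Je_k+Z_n+o_P(n^{-1/2})$$

uniformly for $k\ge2k_n$. Iterating this relation,

$$\sup_{k\ge3k_n}\|e_k-(I-J)^{-1}Z_n\|=o_P(n^{-1/2}).$$

The orbit started at $\hat\theta$ is constant by (1), so $\hat\theta$ has the same expansion. This proves (11), and the central limit theorem for $Z_n$ gives asymptotic normality. A converged attractor is covered by using it as the start. □

Heavy tailed EC distributions are not log-concave, but there symmetry can take the place of Theorem 2.

**Corollary 10.** The conclusions of Theorem 9 also hold, for the same $\alpha$ and $c_n$, if the cases are iid from an EC distribution that has a finite covariance matrix and a continuous, strictly decreasing density generator $g$.

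**Proof.** Take $\varphi(x)=g(\|x\|^2)$, and align the coordinates with the axes of the ellipsoid of a fixed point. The reflection $x_i\mapsto2T_i-x_i$ preserves this ellipsoid. If $T_i\neq0$, the density is strictly larger on the side facing the origin, so the mean cannot be $T$. Thus $T=0$.

Let $a_i$ be the semiaxes and put $y_i=x_i/a_i$. At a fixed point the $y_i$ have equal variances on the ellipsoid. If $a_i>a_j$, exchanging $y_i$ and $y_j$ shows that $y_i$ has the smaller variance. So the ellipsoid is the centered ball of probability $\alpha$, which may be scaled to be $B$. This ball does give a fixed point.

Apply (9) to the uniform density on $2B$ and use (8). This gives

$$\langle Je,e\rangle\le g(1)\int_B\big(\|T\|^2+\tfrac12\|Ax\|^2\big)dx<\langle e,e\rangle\quad\text{for }e\ne0,$$

since $\varphi>g(1)$ inside $B$.

The range of $\Gamma$ lies in a compact set, because all projections $u^Tx$ with $\|u\|=1$ share one continuous distribution with finite variance. So the global convergence argument of Lemma 8 applies, and (1) shows that the fixed point is the unique MCD functional. Finally, $\sup\|\Gamma_n-\Gamma\|=o_P(1)$ by the Glivenko–Cantelli theorem for VC subgraph classes with the integrable envelope $1+\|x\|^2$. The proof of Theorem 9 now applies unchanged. □

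## 6. CONCLUSIONS

Under the conditions of Theorem 9 or Corollary 10, the question raised by Olive and Hawkins (2008) has a positive answer. If the final candidates are iterated to convergence on the full data, then the raw FAST-MCD estimator is $\sqrt n$ consistent for the MCD functional and asymptotically equivalent to the exact MCD estimator. The same holds for the converged DetMCD, DGK and MB attractors, and for any rule that chooses among them. The known inconsistency results keep the number of steps fixed, and $O(\log n)$ steps remove that obstruction.

The results also explain what multiple starts are for. Add arbitrary outliers to $n$ clean cases that satisfy (E1), keeping $1/2\le c_n/n\le\alpha_0$. A converged attractor whose $c_n$ cases are all clean is also a converged attractor for the clean data. Under their respective conditions, Theorems 7 and 9 compare it with the exact MCD estimator of the clean cases. In large samples, then, extra starts serve to avoid the outliers, and all clean converged attractors are about equally good.

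Olive and Hawkins (2008, Lemma 3) show that the MB start is high breakdown when $c_n\approx n/2$. Concentration keeps this property. The determinant does not increase, and the smallest eigenvalue stays bounded away from zero as long as each set of $c_n$ cases contains $p+1$ clean cases in general position. Under (E1) and (E2), the MB start followed by $O(\log n)$ steps is thus a high breakdown, $\sqrt n$ consistent estimator that costs $O(n\log n)$ operations for fixed $p$. No second attractor is needed for consistency.

The powers of $p$ in Theorem 7 have not been optimized, and the theorem does not cover samples with $n$ proportional to $p$. The theorems do not guarantee that a given start avoids the outliers. Distributions that are both skewed and heavy tailed are not covered, nor is concentration for regression.

## REFERENCES

Artstein-Avidan, S., and Katzin, D. (2018), "Isotropic Measures and Maximizing Ellipsoids: Between John and Loewner," *Proceedings of the American Mathematical Society*, 146, 5379-5390.

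Bernholt, T., and Fischer, P. (2004), "The Complexity of Computing the MCD-Estimator," *Theoretical Computer Science*, 326, 383-398.

Butler, R. W., Davies, P. L., and Jhun, M. (1993), "Asymptotics for the Minimum Covariance Determinant Estimator," *The Annals of Statistics*, 21, 1385-1400.

Cator, E. A., and Lopuhaä, H. P. (2010), "Asymptotic Expansion of the Minimum Covariance Determinant Estimators," *Journal of Multivariate Analysis*, 101, 2372-2388.

Cator, E. A., and Lopuhaä, H. P. (2012), "Central Limit Theorem and Influence Function for the MCD Estimators at General Multivariate Distributions," *Bernoulli*, 18, 520-551.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004), "The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems," *Journal of Functional Analysis*, 214, 410-427.

Cordero-Erausquin, D., and Rotem, L. (2023), "Improved Log-Concavity for Rotationally Invariant Measures of Symmetric Convex Sets," *The Annals of Probability*, 51, 987-1003.

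Davies, P. L. (1987), "Asymptotic Behaviour of S-Estimates of Multivariate Location Parameters and Dispersion Matrices," *The Annals of Statistics*, 15, 1269-1292.

Devlin, S. J., Gnanadesikan, R., and Kettenring, J. R. (1981), "Robust Estimation of Dispersion Matrices and Principal Components," *Journal of the American Statistical Association*, 76, 354-362.

Hawkins, D. M., and Olive, D. J. (2002), "Inconsistency of Resampling Algorithms for High Breakdown Regression Estimators and a New Algorithm" (with discussion), *Journal of the American Statistical Association*, 97, 136-159.

Hubert, M., Rousseeuw, P. J., and Verdonck, T. (2012), "A Deterministic Algorithm for Robust Location and Scatter," *Journal of Computational and Graphical Statistics*, 21, 618-637.

Kolesnikov, A. V., and Milman, E. (2017), "Brascamp–Lieb-Type Inequalities on Weighted Riemannian Manifolds with Boundary," *The Journal of Geometric Analysis*, 27, 1680-1702.

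Livshyts, G. V. (2024), "On a Conjectural Symmetric Version of Ehrhard's Inequality," *Transactions of the American Mathematical Society*, 377.

Lovász, L., and Vempala, S. (2007), "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures and Algorithms*, 30, 307-358.

Nayar, P., and Tkocz, T. (2013), "A Note on a Brunn–Minkowski Inequality for the Gaussian Measure," *Proceedings of the American Mathematical Society*, 141, 4027-4030.

Olive, D. J., and Hawkins, D. M. (2008), "High Breakdown Multivariate Estimators," preprint, Southern Illinois University and University of Minnesota.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335-343.

Rousseeuw, P. J. (1984), "Least Median of Squares Regression," *Journal of the American Statistical Association*, 79, 871-880.

Rousseeuw, P. J., and Van Driessen, K. (1999), "A Fast Algorithm for the Minimum Covariance Determinant Estimator," *Technometrics*, 41, 212-223.

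Tatsuoka, K. S., and Tyler, D. E. (2000), "On the Uniqueness of S-Functionals and M-Functionals Under Nonelliptical Distributions," *The Annals of Statistics*, 28, 1219-1243.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wiesel, A. (2012), "Geodesic Convexity and Covariance Estimation," *IEEE Transactions on Signal Processing*, 60, 6182-6189.
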